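# Mean-Field Bayesian Optimisation without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ identical agents who cooperate to maximise an unknown mean-field payoff drawn from a Gaussian process. Steinberg et al. (2025) obtained regret $\tilde O(\sqrt{T\gamma_T})$ with a central controller and left the decentralised problem open. We solve it with an algorithm in which each agent sees only its own context, action and noisy payoff. The regret is $\tilde O(1+\gamma_{mT}+\sqrt{T\gamma_{mT}/m})$ for any chosen $m\le\min\{M,T\}$, with no hidden dependence on $M$. For squared exponential kernels this gives $\tilde O(1+\sqrt{T/M})$. We prove that, up to logarithms, even a controller that sees every payoff cannot do better. In particular, a large population attains polylogarithmic regret without messages, whereas every algorithm with the original feedback has regret $\Omega(\sqrt T)$. The upper bound follows from a general theorem that lets the population emulate any controller with access to pooled Gaussian evaluations. It also holds in large finite games whose payoffs depend on the realised action counts.

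## 1. Introduction

Mean-field Bayesian optimisation (BO), introduced by Steinberg et al. (2025), concerns populations such as taxi fleets, in which an agent's payoff is an unknown function of its own action and of the distribution of all actions. Their algorithm, MF-GP-UCB, has a regret bound that does not grow with the population. It relies on a controller that reads one agent's payoff and broadcasts a policy in every round. Removing this communication is the open problem with which their paper ends.

The mean-field structure makes the problem hard. Agents who maximise their own payoffs ignore the congestion they cause. Agents who estimate the average payoff separately will disagree about which policy to try, and a mixture of good policies can be bad. Nor can they follow a leader who signals through its actions. One agent moves another's payoff by $O(1/M)$, so hearing one bit from it takes order $M^2$ rounds.

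A large population also collects $M$ payoffs per round, of which MF-GP-UCB uses one. We therefore ask a stronger question:

> *Can agents who see only their own payoffs learn as fast as a controller that sees everything?*

They can. Although no individual can be heard, a small imbalance in the whole population can be amplified through the payoffs until almost everyone knows its sign. All rounds spent on this are charged to the regret.

> **Contribution 1:** We show that anonymous agents without messages can emulate any controller that uses pooled Gaussian evaluations, at a cost per evaluation that does not grow with $M$ (Theorem 4.1).

> **Contribution 2:** We obtain a decentralised algorithm whose regret improves as the population grows (Theorem 4.2).

> **Contribution 3:** We show that the optimal regret for squared exponential kernels is $\tilde\Theta(1+\sqrt{T/M})$, with or without communication (Theorem 5.1).

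## 2. Related Work

**Centralised and distributed BO.** MF-GP-UCB builds on GP-UCB (Srinivas et al., 2010). Pavlovic et al. (2024) match centralised regret in distributed kernel bandits by exchanging messages with a server. The controller we emulate is a version of the rarely switching GP-UCB of Calandriello et al. (2022). Scarlett (2018) proved a Bayesian $\Omega(\sqrt T)$ bound in one dimension. Our lower bound adapts the uninformative-optimum argument of Broder and Rusmevichientong (2012).

**Decentralised learning in games.** Marden et al. (2014) give payoff-based dynamics that select welfare maximisers in interdependent games, with an asymptotic guarantee. Kiremitci and Sayin (2026) obtain finite-time bounds using a communication network. Yardim et al. (2025) study independent learning in static monotone mean-field games, where the target is a Nash equilibrium. Signalling through play is standard in multi-player bandits, by collisions (Boursier and Perchet, 2019; Gan, 2026) or by observed actions (Chang and Lu, 2023). In those models a single player has a visible effect on the others. We know of no earlier method that attains the pooled rate without messages, uniformly in $M$, when individual influence vanishes.

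**Consensus and simulation.** Amplifying a small bias by repeated noisy majorities is a known idea (Feinerman et al., 2014; Clementi et al., 2018). In that literature agents sample one another's opinions. Here the channel is an unknown nonlinear function, and the agents must first agree on where to use it. We also borrow dithering (Schuchman, 1964) and the exponential Bernoulli factory, as used by Dughmi et al. (2017).

## 3. Problem Statement

Let $A$ be a finite set of at least two actions, $C$ a finite set of contexts with known distribution $p>0$, and $\Delta=\Delta_A^C$ the set of policies. In round $t$, agent $i$ chooses $\pi_t^i\in\Delta$. Independently of the other agents, it draws $c_t^i\sim p$ and $x_t^i\sim\pi_t^i(\cdot|c_t^i)$. It then receives
$$y_t^i=f(x_t^i,c_t^i,\xi_t)+\epsilon_t^i,$$
where the $\epsilon^i_t\sim\mathcal N(0,R^2)$ are independent and $R>0$ is known. We treat two definitions of the mean field $\xi_t$, which takes values in a set $K$.

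- **Policy model.** Here $\xi_t=\frac1M\sum_i\pi_t^i$ and $K=\Delta$. When all policies agree, this is the model of Steinberg et al.
- **Empirical model.** Here $\xi_t(x|c)=\#\{i:(x_t^i,c_t^i)=(x,c)\}/(Mp(c))$ and $K=\{\xi\ge0:\sum_{x,c}p(c)\xi(x|c)=1\}$.

In both models, $\xi_t$ is an average of $M$ points of $K$, one per agent.

Given $f$, let $W(\pi^1,\dots,\pi^M)$ be the expected average payoff, and put $g(\xi)=W(\xi,\dots,\xi)$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_\Delta g-W(\pi_t^1,\dots,\pi_t^M)\Big).$$
In the policy model $W(\pi_t^1,\dots,\pi_t^M)=g(\xi_t)$, so this is the regret of Steinberg et al.

A *decentralised algorithm* is one program run by all agents, who have no labels. It knows $M$, $T$, the prior and the round number, and it observes only the agent's own triples $(c_t^i,x_t^i,y_t^i)$. It may use private randomness and a common seed, drawn before play, with one independent entry per round. For Bayesian regret the seed can be hard-wired, since some value of it does at least as well as the average.

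**Assumptions on the black-box function.** Let $\|f\|$ be the smallest common bound on $|f|$, $|D_\xi f[u]|$ and $|D^2_\xi f[u,u']|$ over $A\times C\times K$ and $u,u'\in K-K$. Fix actions $x_0\ne x_1$. Let $\pi_s$ be the policy that, in every context, plays $x_1$ with probability $s$ and $x_0$ otherwise.

**Assumption 3.1.** We have $f\sim\mathcal{GP}(0,k)$ with $k\le1$, and the sample paths are $C^2$ in $\xi$.

**Assumption 3.2.** The six variables $\mathbb E_{c\sim p}[f(x_0,c,\pi_{j/12})-f(x_0,c,\pi_0)]$, $j=1,\dots,6$, have a nonsingular covariance matrix.

The second assumption says that payoffs really depend on the mean field. It holds for every strictly positive definite kernel. Both assumptions hold for Matérn kernels with $\nu>2$. They also hold for the joint and the (rescaled) additive squared exponential (SE) kernels of Steinberg et al. The additive kernel is a sum of SE kernels in $x$, in $c$ and in each $\xi(\cdot|c)$.

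When all agents play $\pi_s$, define the *response* and the *interaction strength* by
$$h(s)=\mathbb E[y^i\mid f,\ x^i=x_0],\qquad \kappa=\max_{0\le s\le1/2}|h'(s)|.$$
The agents know neither. The maximum information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+R^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points of $A\times C\times K$. The notation $\tilde O$ hides powers of $\log T$ and constants depending on $A,C,p,k,R$. It hides no dependence on $M$.

| Algorithm | Communication | Regret |
|---|---|---|
| MF-GP-UCB | controller reading one payoff per round | $\tilde O(\sqrt T)$ |
| Any (Theorem 5.1) | controller reading one payoff per round | $\Omega(\sqrt T)$ |
| Algorithm 1 (Theorem 4.2) | none | $\tilde O(1+\sqrt{T/M})$ |
| Any (Theorem 5.1) | unlimited | $\Omega(1+\sqrt{T/M})$ |

*Table 1. Bayesian regret for SE kernels in the policy model.*

## 4. Proposed Algorithm

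### 4.1 The controller to be emulated

Fix an integer $1\le m\le\min\{M,T\}$. A *controller* is any adaptive rule that issues queries $(\xi^{(j)},n_j)$, $j=1,\dots,Q$, where $\xi^{(j)}\in\Delta$ and the positive integers $n_j$ sum to $T$. Query $j$ returns
$$g(\xi^{(j)})+\mathcal N\big(0,R^2/(mn_j)\big),$$
with independent noise. This is the noise level of $m$ agents pooling $n_j$ rounds.

For our regret bound we use the following controller. Let $\Xi\subset\Delta$ be a grid with $\log|\Xi|=O(\log T)$ that approximates every policy to total variation $1/T$ in each context. Put $\beta=\sqrt{2\log(|\Xi|T^3)}$. The function $g$ is a Gaussian process, being a linear image of $f$. Writing $\mu_{j-1}$ and $\sigma_{j-1}$ for its posterior mean and standard deviation, choose
$$\xi^{(j)}\in\arg\max_{\Xi}(\mu_{j-1}+\beta\sigma_{j-1}),\qquad n_j=\min\Big\{\Big\lceil\frac{R^2}{m\,\sigma_{j-1}^2(\xi^{(j)})}\Big\rceil,\ T-\sum_{l<j}n_l\Big\}.\tag{1}$$

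### 4.2 Answering a query without messages

Let $B$ be a sufficiently large absolute constant, and set
$$L=\log T,\qquad J=2\lceil B\log T\rceil,\qquad \tau=\min\{1/20,\ 16J/\sqrt m\},\qquad \rho=16\tau.$$
Bits take the values $\pm1$, and $[z]$ denotes $z$ clipped to $[-1,1]$. Variables called *common* are drawn from the seed. We use five routines.

**Block.** A block with gain $G$ and offset $a$ lasts $N=2\lceil B(JLG)^2\rceil$ rounds. Each agent fixes its policies for these rounds in advance, together with weight functions $\omega_t^i:A\to[-4,4]$. It computes the score
$$Z_i=G\Big(\frac1N\sum_t\omega_t^i(x_t^i)\,y_t^i-a\Big)$$
and privately draws a bit with mean $[Z_i]$.

**Echo.** A *channel* is a pair $s_+,s_-\in[0,1/2]$, of width $\delta=|s_+-s_-|>0$. An echo is a block with $G=16/(L\delta^2)$ and $a=0$. An agent holding the bit $b$ plays $\pi_{s_b}$ in the first half and $\pi_{s_{-b}}$ in the second. While playing $\pi_s$ it uses the weight $\pm2\cdot\mathbf 1\{x=x_0\}/(1-s)$, with the plus sign in the first half and the minus sign in the second.

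**Vote.** Each agent starts with a bit, its ballot. The following stage is repeated $J$ times. The agents run an echo to obtain new bits and draw a common fair sign $\zeta$. Each agent then independently replaces its bit by $\zeta$ with probability $\tau$. After the last stage they run one more echo, and each outputs the sign of its score.

**Coin$(\xi,a,r)$.** All agents play $\xi$ for a block with weights $1$, offset $a$ and gain $\rho/r$. They draw a common $V$ uniformly from $[-\rho,\rho]$. Each agent, independently with probability $1/2$, replaces its bit by a private bit of mean $V$. They then vote.

**Query$(\xi,n)$.** Put $v=R/\sqrt{mn}$ and $r=v/J$.

1. Bisect $[-L,L]$ until its length is at most $r/2$. At a midpoint $a$, keep the upper half if most of $J$ calls to Coin$(\xi,a,r)$ return $+1$, and the lower half otherwise. Let $a$ be the midpoint of the final interval.
2. Draw a common $U\sim\mathcal N(0,1)$ conditioned on $|U|\le J$, and a common $P\sim\mathrm{Poisson}(2)$ capped at $J$. Obtain $S_1,\dots,S_P$ from Coin$(\xi,a,r)$. Using the seed, return $a+vU$ with probability $\prod_{l\le P}(1+S_lU/J)/2$.
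3. Repeat step 2 until it returns. After $J$ failed attempts, return $a$.

> **Algorithm 1: Silent emulation** (run by each agent)
>
> 1. For $\delta=1/2,1/4,\dots$ and each ordered pair $(s_+,s_-)$ of neighbouring multiples of $\delta$ in $[0,1/2]$, *test* this channel:
>    - Run an echo with the bit $+1$, and keep the score $Z$.
>    - Vote, with ballot $+1$ exactly when $Z\ge34$.
>    - If $Z\ge33$ and the vote outputs $+1$, adopt the channel and go to line 2.
> 2. Run a local copy of the controller, with common randomness, answering its queries by Query on the adopted channel.
>
> Play stops after round $T$.

### 4.3 Regret bounds

Both theorems hold for every $M\ge1$ in the policy model. In the empirical model they hold for $M\ge(320J)^2$, a threshold of order $\log^2T$.

**Theorem 4.1 (Emulation).** *For every controller and every fixed $f$ with $\|f\|\le L$ and $\kappa>0$, Algorithm 1 satisfies*
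$$\mathbb E[R_T]\le\tilde O\Big(\mathbb E\sum_{j=1}^Q n_j\big(\max g-g(\xi^{(j)})\big)+\kappa^{-4}\,\mathbb E[Q]+\kappa^{-5}\Big).$$
*The expectations on the right refer to the controller run with exact Gaussian answers.*

*Proof sketch.* The full proof is in Appendix A. An echo is exactly odd in the bits, whatever $f$ is. On a channel where $h$ is steep enough, it therefore amplifies a small majority without favouring either side. The expected outcome of a vote is an unknown odd function of the sum of the ballots. In a coin, the replaced bits add an almost exactly uniform term to that sum, which makes the expected outcome linear in $g(\xi)-a$. Rejection sampling turns such coins into a Gaussian answer. Finally, in a very large population some agents will misread a vote, and we show that they stay too few to matter. ∎

**Theorem 4.2 (Bayesian regret).** *Under Assumptions 3.1 and 3.2, Algorithm 1 with the controller (1) satisfies*
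$$\mathbb E[R_T]\le\tilde O\Big(1+\gamma_{mT}+\sqrt{T\gamma_{mT}/m}\Big).$$

*Proof sketch.* The controller makes $O(1+\gamma_{mT})$ queries, and $\kappa^{-5}$ has a bounded mean under the prior. Appendix B gives the details. ∎

With $m=1$ we recover the rate of MF-GP-UCB without its controller. For SE kernels, $\gamma_n$ is polylogarithmic in $n$ (Srinivas et al., 2010), so $m=\min\{M,T\}$ gives $\tilde O(1+\sqrt{T/M})$.

Rougher kernels also benefit. Suppose $\gamma_n=\tilde O(n^\alpha)$ with $0<\alpha<1$. A population of size at least $T^{(1-\alpha)/(1+\alpha)}$ then improves the bound from $\tilde O(T^{(1+\alpha)/2})$ to $\tilde O(T^{2\alpha/(1+\alpha)})$.

## 5. Lower Bound

**Theorem 5.1.** *Consider the policy model with the joint or additive SE kernel. Every algorithm, centralised or not, that uses the payoffs of at most $n$ agents per round has*
$$\mathbb E[R_T]\ge c_*\big(1+\sqrt{T/n}\big),$$
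*where $c_*>0$ does not depend on $M$, $n$ or $T$.*

*Proof sketch.* We pair payoff functions that have the same optimal value and whose optimisers are about $\varepsilon$ apart. Within a pair, all payoffs nearly agree around the optimisers, so telling the two functions apart costs regret. Appendix C shows that such pairs carry constant prior mass and completes the argument. ∎

The case $n=M$ covers all algorithms, and the case $n=1$ covers the feedback of MF-GP-UCB. This establishes Table 1.

## 6. Conclusion

Mean-field BO needs neither a controller nor observations of the population. For SE kernels in the policy model, removing all communication costs only logarithmic factors against a controller that sees every payoff.

The result has limitations. Its constants and logarithmic factors are large, and we make no claim about practical performance. Agents must share a clock and follow the protocol. We have not optimised the powers of $\kappa$, and the lower bound is proved only in the policy model.

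## A. Proof of Theorem 4.1

We may assume that $T$ is large, and in particular that $L\ge\max\{1,R\}$. Until Section A.6 we assume $M\ge(320J)^2$. Then
$$M\tau^2\ge256J^2,\qquad \tau^{-2}=O(T).$$
Put $\eta=e^{-J^2}$. A quantity is *negligible* if it is $\tilde O(T^{-10})$, uniformly in $M$, $m$ and $f$.

A routine is *fault-free* if all agents run it with the same parameters. The *outcome* of a fault-free vote is the majority bit after its $J$ stages, with ties broken by a fair coin. Fault-free coins and queries use these outcomes. A channel has *quality*
$$z_*=\frac{16\,(h(s_+)-h(s_-))}{L\delta^2},$$
and it is *good* if $z_*\ge32$.

An *episode* is one test or one coin. Lemma A.6 assigns a reference outcome to each episode. An agent is *lost* from the first time its own outcome differs from the reference. The agents that are not lost run the same episodes at the same times.

There are at most $T$ episodes, and $T\eta^{2/3}\le\eta^{1/2}$. By induction over episodes, Lemmas A.5 and A.6 couple the algorithm with an exact run of the controller. With probability $1-\tilde O(T^{-9})$, the following hold up to round $T$:

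- At most $\eta^{1/2}M$ agents are lost.
- An adopted channel is good, and a tested channel with $z_*\ge35$ is adopted.
- The reference queries and answers are those of the exact run.

Each round costs at most $2L$, so the complementary event contributes $O(1)$. On the event itself, we split the rounds into three kinds.

*Channel search.* Take the first dyadic $\delta\le\kappa/(4L)$, so that $\delta>\kappa/(8L)$. By Lemma A.2, $|h''|\le L$. The interval containing a maximiser of $|h'|$, suitably oriented, therefore has
$$h(s_+)-h(s_-)\ge\delta(\kappa-L\delta)\ge3L\delta^2.$$
Its quality is at least $48$, so the search stops at this width or earlier. At width $\delta$ there are $1/\delta$ tests, each of $\tilde O(\delta^{-4})$ rounds. The search thus costs $\tilde O(\kappa^{-5})$.

*Votes within queries.* A query uses $O(J^2)$ coins, and each vote lasts $\tilde O(\kappa^{-4})$ rounds. These rounds cost $\tilde O(Q\kappa^{-4})$ in total.

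*Blocks that play $\xi^{(j)}$.* Since $0.64\le\rho^2m=O(J^2)$, each such block has length between $n_j$ and $\tilde O(n_j)$. In particular, the queries fill the horizon. Each of these rounds costs at most $\max g-g(\xi^{(j)})+3L\eta^{1/2}$.

Adding the three costs proves the theorem. It remains to prove the lemmas.

### A.1 Concentration in a block

**Lemma A.1.** *In a fault-free block, let $z_i=\mathbb EZ_i$. Let $b_i$ be the new bits and $\bar b$ their mean.*

1. *We have $\mathbb P(|Z_i-z_i|>1/10)\le\eta$.*
2. *If $|z_i|\le0.9$, then $|\mathbb Eb_i-z_i|\le\eta$. If $z_i\ge0$, then $\mathbb Eb_i\ge\min\{z_i,0.9\}-\eta$, and symmetrically for $z_i\le 0$.*
3. *We have $\mathbb P(|\bar b-\mathbb E\bar b|>\tau/4)\le\eta$. This remains true if each bit is independently replaced by a fixed sign with probability $\tau$.*

*Proof.* The rounds are independent, and each weighted payoff is subgaussian with variance proxy $16(L^2+R^2)$. So $Z_i$ has variance proxy $32G^2L^2/N\le16/(BJ^2)$. For large $B$, this gives part 1 and the bound $\mathbb E(|Z_i-z_i|-1/10)^+\le\eta$. Part 2 follows from that bound and the monotonicity of clipping.

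For part 3, condition on the collection $\mathcal D$ of all $NM$ context–action pairs. The bits are then independent. By Hoeffding's inequality, $|\bar b-\mathbb E[\bar b|\mathcal D]|>\tau/8$ has probability at most $2e^{-M\tau^2/128}$.

Changing one pair moves its owner's score by at most $16GL/N$ in expectation over the noise, and every other score by at most $4GL/(NM)$. It therefore moves $\mathbb E[\bar b|\mathcal D]$ by at most $20GL/(NM)$. The squares of these bounds sum to at most $1/M$. By McDiarmid's inequality, $|\mathbb E[\bar b|\mathcal D]-\mathbb E\bar b|>\tau/8$ has probability at most $2e^{-M\tau^2/32}$. The two probabilities sum to at most $\eta$. Both steps remain valid after the replacement. ∎

### A.2 Echoes and votes

For a vector of bits $b$, let $\bar b_i$ be the mean of all bits in the policy model, and the mean of the bits other than $b_i$ in the empirical model.

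**Lemma A.2.** *We have $|h'|,|h''|\le L$. In a fault-free echo from $b$,*
$$|\mathbb EZ_i-z_*\bar b_i|\le16|\bar b_i|.$$
*If all bits are $+1$, then $\mathbb EZ_i=z_*$.*

*Proof.* By the choice of weights, $\mathbb EZ_i/G$ is the difference between the two halves of $\mathbb E[y^i\mid x^i=x_0]$. This gives the last claim.

In the policy model, the derivative bounds are immediate. With $s_0=(s_++s_-)/2$ and $d=s_+-s_-$, the difference is $h(s_0+d\bar b/2)-h(s_0-d\bar b/2)$. By the mean value theorem, it is within $L\delta^2|\bar b|$ of $\bar b\,(h(s_+)-h(s_-))$.

In the empirical model, let agent $j$ play $\pi_{s_j}$. Then $\mathbb E[y^i\mid x^i=x_0]$ is a symmetric function of $(s_j)_{j\ne i}$ that is affine in each variable. Its first derivatives are bounded by $L/M$, and its mixed second derivatives by $L/M^2$. This gives the bounds on $h$.

Let $\varphi(n)$ be the value of this function when $n$ of the others use $s_+$ and the rest use $s_-$. The second differences of $\varphi$ are bounded by $L\delta^2/M^2$. Hence each first difference is within $L\delta^2/(M-1)$ of the average first difference, $(h(s_+)-h(s_-))/(M-1)$. If $n$ of the others hold $+1$, then $\mathbb EZ_i/G=\varphi(n)-\varphi(M-1-n)$. This equals $\operatorname{sign}(\bar b_i)$ times a sum of $(M-1)|\bar b_i|$ first differences.

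In both models, the claim follows from $GL\delta^2=16$. ∎

**Lemma A.3.** *In a fault-free vote on a good channel, the expected outcome is an odd function $q$ of the sum of the ballots. Except with negligible probability:*

1. *after the $J$ stages, $|\bar b|\ge3/4$;*
2. *if the ballots have $|\bar b|\ge\tau/2$, the outcome is their majority.*

*Proof.* The vote is invariant under permutations of the agents. Negating all bits exchanges the halves of an echo, and so negates the vector of scores in law. Since $\zeta$ is fair, $q$ is odd. For the same reasons, an echo from $\bar b=0$ produces bits whose average has expectation zero.

If $\bar b>0$, then every $\bar b_i\ge0$, so $\mathbb EZ_i\ge0$ by Lemma A.2. If $\bar b\ge\tau/2$, then $\bar b_i\ge\bar b/2$, so
$$\mathbb EZ_i\ge8\bar b.\tag{2}$$
The symmetric statements hold for negative $\bar b$.

Let $\bar b'$ be the mean after one stage. Given $b$ and $\zeta$, Lemma A.1 yields the following with probability at least $1-\eta$.

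- If $\zeta\bar b\ge0$, then $\zeta\bar b'\ge\tau-\eta-\tau/4\ge\tau/2$.
- If $|\bar b|\ge\tau/2$, then $\operatorname{sign}(\bar b)\,\bar b'\ge\min\{8|\bar b|,0.9\}-\frac52\tau\ge\min\{2|\bar b|,3/4\}$.

The first case occurs within $J/2$ stages, except with probability at most $2^{-J/2}$. After that the second case applies at every stage, and $J/2$ doublings suffice to reach $3/4$. If $|\bar b|\ge\tau/2$ initially, the sign never changes. ∎

### A.3 Coins are unbiased

**Lemma A.4.** *Let $S$ be the outcome of a fault-free Coin$(\xi,a,r)$ on a good channel, and let $d=g(\xi)-a$. If $|d|\le r/2$, then $\mathbb ES-d/r$ is negligible. If $|d|\ge r/2$, then $\operatorname{sign}(d)\,\mathbb ES\ge1/4$.*

*Proof.* Every score in the first block has mean $z=\rho d/r$. Let $F$ be the number of replaced bits, $Y$ the sum of their replacements, and $X$ the sum of the retained bits. Then $\mathbb ES=\mathbb Eq(X+Y)$. Given $F$, the variable $Y$ is symmetric and independent of $X$. By Lemma A.3, we may set $q(u)=\operatorname{sign}(u)$ for $|u|\ge\tau M/2$ at negligible cost.

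By Hoeffding's inequality, $|F-M/2|\le\tau M/4$ and $|X-M\bar b/2|\le\tau M/4$, except with probability $\eta$. Here $\bar b$ is the mean before replacement. Fix such an $F$, so that $F\ge0.48M$ and $F+1\le0.52M$.

*The law of $Y$ is flat near zero.* For $y=2j-F$,
$$\mathbb P(Y=y\mid F)=\frac1\rho\int_{(1-\rho)/2}^{(1+\rho)/2}\binom Fju^j(1-u)^{F-j}\,du.$$
The integral over all of $[0,1]$ equals $1/(F+1)$. If $|y|\le5\tau M$, every omitted $u$ satisfies $|u-j/F|\ge2\tau$. There, Hoeffding's inequality bounds the integrand by $e^{-8F\tau^2}$. Hence
$$\sum_{\substack{|y|\le5\tau M\\ y\in F+2\mathbb Z}}\Big|\mathbb P(Y=y\mid F)-\frac1{\rho(F+1)}\Big|\le Fe^{-8F\tau^2}\le\tau^{-2}e^{-7F\tau^2},\tag{3}$$
which is negligible.

*The case $|d|\le r/2$.* Here $|z|\le8\tau$. By Lemma A.1, $|X|\le4.5\tau M$ except with probability $O(\eta)$. By the symmetry of $Y$ and the oddness of $q$,
$$\mathbb E[q(X+Y)\mid X,F]=\tfrac12\,\mathbb E[q(Y+X)-q(Y-X)\mid X,F].$$
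The function $y\mapsto q(y+X)-q(y-X)$ vanishes for $|y|>5\tau M$, and its sum over $F+2\mathbb Z$ telescopes to $2X$. By (3), the conditional expectation is $X/(\rho(F+1))$, up to a negligible error.

Since $F$ is binomial, $\mathbb E[M^2/(F+1)^2]\le8$. By Cauchy–Schwarz, the excluded events contribute negligibly to the mean of $X/(\rho(F+1))$. Finally,
$$\mathbb E\frac X{F+1}=\mathbb Eb_1\cdot\mathbb E\frac{M-F}{F+1}=(1-2^{-M})\,\mathbb Eb_1,$$
and $|\mathbb Eb_1-z|\le\eta$. So $\mathbb ES-z/\rho$ is negligible.

*The case $d\ge r/2$.* Now $X\ge3.5\tau M$ except with probability $O(\eta)$. In that case $q(X+Y)=1$ whenever $Y\ge-3\tau M$. By symmetry, the conditional expectation is at least $\mathbb P(|Y|\le3\tau M\mid F)$. By (3), up to a negligible error this is at least
$$\frac{3\tau M-1}{16\tau\cdot0.52M}\ge\frac13.$$
The case $d\le-r/2$ is symmetric. ∎

### A.4 Answers are Gaussian

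**Lemma A.5.** *On a good channel, the answer of a fault-free Query$(\xi,n)$ is within negligible total variation distance of $\mathcal N(g(\xi),v^2)$.*

*Proof.* Suppose a midpoint is at distance at least $r/4$ from $g(\xi)$. By Lemma A.4, its coins have mean at least $1/5$ in the correct direction. Their majority is then wrong with probability at most $e^{-J/50}$. So, except with negligible probability, $g(\xi)$ stays within $r/4$ of the current interval. At the end, $d=g(\xi)-a$ satisfies $|d|\le r/2$.

At negligible cost, give the coins of step 2 mean exactly $d/r$ and remove the cap on $P$. Given $U$, the acceptance probability is then
$$\mathbb E\Big[\Big(\frac{1+Ud/v}2\Big)^P\,\Big|\,U\Big]=e^{Ud/v-1}\ge e^{-3/2}.$$
So $J$ consecutive failures have negligible probability. The accepted $U$ has density proportional to $e^{-u^2/2+ud/v}$ on $[-J,J]$. This is $\mathcal N(d/v,1)$ with a negligible tail removed. ∎

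### A.5 Bounding the number of lost agents

**Lemma A.6.** *Consider a test, or a coin on a good channel, that ends by round $T$. Suppose that at most $\eta^{1/2}M$ agents are lost at its start. They may behave arbitrarily. On an enlarged probability space there is a reference outcome with the following properties, conditionally on the past.*

1. *Except with negligible probability, at most $\eta^{2/3}M$ further agents become lost.*
2. *For a coin, the reference has the law of the fault-free outcome.*
3. *For a test, the reference is "adopt" only if the channel is good. If $z_*\ge35$, it is "adopt" except with negligible probability.*

*Proof.* *One block.* A block of length at most $T$ has $GL\le\sqrt T$. Run two copies of it in which all agents outside a set of size $\lambda M$ use the same policies, weights and randomness. For those agents,
$$|Z_i-Z_i'|\le4GL\lambda\le4\sqrt T\lambda.\tag{4}$$
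Draw the two new bits of each agent from the same uniform variable. The expected fraction of agents that lie in the set or draw different bits is then at most $(1+2\sqrt T)\lambda\le T\lambda$.

*One vote on a good channel.* Suppose the real ballots agree with a vector $b$ outside a set of at most $\eta^{1/3}M$ agents, which includes the lost ones. Run a fault-free vote from $b$ with the same randomness, and call its outcome $S$. After $J$ stages, the expected fraction of discrepancies is at most $T^J\eta^{1/3}$, which is negligible.

Assign the bit $S$ to the lost agents. By Markov's inequality and Lemma A.3, the real bits then satisfy $S\bar b\ge1/2$, except with negligible probability. By (2), a fault-free echo from these bits has $S\,\mathbb EZ_i\ge4$. By (4), the lost agents move the other scores by less than $1/10$. Each other agent therefore outputs $S$ with conditional probability at least $1-\eta$.

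*Coins.* Couple the first block and the replacements with a fault-free copy. The expected fraction of discrepancies is at most $T\eta^{1/2}$, so it exceeds $\eta^{1/3}$ with negligible probability. Apply the argument for one vote to the fault-free ballots, and take $S$ as the reference.

*Tests.* By (4) and Lemma A.1, each agent that is not lost has $|Z-z_*|\le1/5$ with probability at least $1-\eta$. There are three cases.

- If $z_*<32.5$, agents with such a score have $Z<33$ and reject, whatever the vote does. The reference is "reject".
- If $32.5\le z_*<33.5$, the channel is good and these agents cast $-1$. Apply the argument for one vote with $b=(-1,\dots,-1)$. Then $S=-1$ except with negligible probability. The reference is "reject".
- If $z_*\ge33.5$, the channel is good and these agents have $Z\ge33$, so they follow the vote. Let $b$ be the real ballots, with $+1$ for lost agents. The reference is "adopt" exactly when $S=+1$. If $z_*\ge35$, these agents all cast $+1$, so $S=+1$ except with negligible probability.

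In every case, outside an event of negligible probability, the expected fraction of newly lost agents is $O(\eta)$. Markov's inequality gives part 1. ∎

### A.6 Small populations in the policy model

Suppose $M<H:=(320J)^2$. Each agent simulates $H$ virtual agents and plays the average of their policies. It realises this mixture by letting a uniformly chosen virtual agent act in each round. The mean field is then exactly that of the $MH$ virtual agents.

Each virtual round lasts $HJ$ real rounds, and each virtual agent keeps its first observation. The probability that some virtual agent receives none is at most $H^2e^{-J}$, which is negligible. In this model $g$ and $h$ do not depend on $M$, and the regret of each round is nonnegative. The bound already proved therefore applies, with an extra factor $HJ=\tilde O(1)$. ∎

## B. Proof of Theorem 4.2

By Fernique's theorem, $\|f\|$ has a subgaussian tail. The event $\|f\|>L$ therefore contributes at most $2T\,\mathbb E[\|f\|\mathbf 1\{\|f\|>\log T\}]=O(1)$. It remains to bound the prior means of the terms in Theorem 4.1.

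### B.1 Bounding the number of queries

Write $w_j=\sigma_{j-1}(\xi^{(j)})\le1$. Since $g(\xi^{(j)})$ is an average of values of $f$, its feature vector $\varphi_j$ in the reproducing kernel Hilbert space (RKHS) is an average of vectors $k(z,\cdot)$. The determinant lemma gives
$$\sum_j\log\Big(1+\frac{mn_jw_j^2}{R^2}\Big)=\log\det\Big(I+R^{-2}\sum_jmn_j\,\varphi_j\otimes\varphi_j\Big).$$
The sum inside the determinant consists of $mT$ rank-one terms. The determinant is convex in the vector of any one term. We can therefore replace these vectors, one at a time, by vectors $k(z,\cdot)$ without decreasing it. So the right side is at most $2\gamma_{mT}$.

By (1), each summand on the left, except possibly the last, is at least $\log2$. Hence $Q\le1+3\gamma_{mT}$ always.

### B.2 Bounding the controller's regret

By a union bound, with probability at least $1-T^{-2}$ we have $|g-\mu_{j-1}|\le\beta\sigma_{j-1}$ on $\Xi$ for all $j$. By Cauchy–Schwarz, the failure event contributes $O(1)$. Otherwise,
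$$\max g-g(\xi^{(j)})\le2\beta w_j+3\|f\|/T,$$
where the last term is the error of the grid. If $n_j=1$, then $n_jw_j\le1$. If $n_j\ge2$, then $n_j\le2R^2/(mw_j^2)$, so $n_jw_j\le R\sqrt{2n_j/m}$. Therefore
$$\sum_jn_jw_j\le Q+R\sqrt{2QT/m}.$$

### B.3 Bounding the moments of $1/\kappa$

The vector $(h(j/12)-h(0))_{j=1}^6$ is Gaussian. In the policy model its covariance is nonsingular by Assumption 3.2.

In the empirical model, the vector differs from that of the policy model by $O(\|f\|/\sqrt M)$. Its covariance therefore converges to the same matrix as $M\to\infty$. Since $M\ge(320J)^2$, its density is bounded uniformly in $M$ once $T$ is large.

On the event $\kappa\le u$, all six coordinates lie in $[-u,u]$. Hence $\mathbb P(\kappa\le u)=O(u^6)$, and $\mathbb E[\kappa^{-4}+\kappa^{-5}]=O(1)$. The bound on $Q$ is deterministic, so substituting into Theorem 4.1 completes the proof. ∎

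## C. Proof of Theorem 5.1

The first mean field is independent of $f$, so the first round has expected regret $\mathbb E\max g>0$. It remains to prove the term $\sqrt{T/n}$.

### C.1 A family of constant prior mass

Work in the affine hull of $\Delta$, with the origin at the uniform policy. Fix a unit vector $e$ and a small constant $\alpha>0$.

The RKHS of an SE kernel with lengthscale $l$ contains every polynomial times $e^{-\|\xi\|^2/(2l^2)}$. Such functions approximate any polynomial in $C^2$ on compact sets. Hence, for both the joint and the additive kernel, the RKHS contains functions of $\xi$ alone that are arbitrarily $C^2$-close to each of $1$, $\langle e,\xi\rangle$ and $-\|\xi\|^2$. Choose $\phi_0$ and $\phi_1$ within $\alpha$ of the first two.

We use two standard facts about Gaussian measures. First, every $C^2$ ball around an element of the RKHS has positive probability. Second, $f=f_\perp+\theta_0\phi_0+\theta_1\phi_1$, where $\theta$ is a nondegenerate Gaussian vector independent of $f_\perp$. By Fubini's theorem, after a deterministic shift of $\theta$, we can write
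$$f=f_0+\theta_0\phi_0+\theta_1\phi_1,$$
where $f_0$ is independent of $\theta$ and, with positive probability, its objective $g_0$ is within $\alpha$ of $-\|\xi\|^2$ in $C^2$. Condition on such an $f_0$.

For $|\theta_0|\le1$ and $|\theta_1|\le\alpha$, the objective $g_\theta=g_0+\theta_0\phi_0+\theta_1\phi_1$ has Hessian between $-3I$ and $-I$. Its maximiser $\xi_\theta$ is interior and has norm $O(\alpha)$. Put $\Phi(\theta)=\max g_\theta$ and $r_\theta=\Phi(\theta)-g_\theta$, so that
$$r_\theta(\xi)\ge\tfrac12\|\xi-\xi_\theta\|^2.$$
We have $\Phi(\theta)=\theta_0+O(\alpha)$. By the envelope theorem,
$$\nabla\Phi=(\phi_0,\phi_1)(\xi_\theta)=(1+O(\alpha),\,O(\alpha)).$$
Thus $(\Phi,\theta_1)$ are valid coordinates, and their density is bounded below on $[-\frac12,\frac12]\times[-\alpha,\alpha]$, uniformly in $f_0$.

### C.2 Bounding the regret on a pair

Let $\varepsilon^4=\min\{\alpha^4,R^2/48\}/(nT)$. Pair each $\theta$ in this rectangle that has $\theta_1\le0$ with the $\theta'$ that has the same $\Phi$ and $\theta_1'=\theta_1+\varepsilon$. Then $|\theta_0'-\theta_0|=O(\alpha\varepsilon)$.

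The two payoff functions differ by a function $\psi=g_{\theta'}-g_\theta$ of $\xi$ alone, with $\varepsilon/2\le\|\nabla\psi\|\le2\varepsilon$. Since $\nabla g_\theta(\xi_{\theta'})=-\nabla\psi(\xi_{\theta'})$, the Hessian bounds give
$$\varepsilon/6\le\|\xi_\theta-\xi_{\theta'}\|\le2\varepsilon.$$
Consequently, $r_\theta+r_{\theta'}\ge\varepsilon^2/144$ everywhere.

The optimal values agree, so $\psi(\xi_\theta)\le0\le\psi(\xi_{\theta'})$. Hence $|\psi(\xi_\theta)|\le4\varepsilon^2$, and
$$\psi(\xi)^2\le32\varepsilon^4+16\varepsilon^2r_\theta(\xi).$$
By the chain rule, the laws of the algorithm's observations and decisions under the two parameters satisfy
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le\frac n{2R^2}\big(32T\varepsilon^4+16\varepsilon^2\,\mathbb E_\theta R_T\big).$$
If $\mathbb E_\theta R_T\le T\varepsilon^2$, this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. So, whether or not $\mathbb E_\theta R_T\le T\varepsilon^2$,
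$$\mathbb E_\theta R_T+\mathbb E_{\theta'}R_T\ge T\varepsilon^2/288.$$
The pairing is a translation in the coordinates $(\Phi,\theta_1)$, and regret is nonnegative. Integrating over the rectangle and then over $f_0$ gives $\mathbb E[R_T]=\Omega(T\varepsilon^2)=\Omega(\sqrt{T/n})$. ∎
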